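# Individual and Combined Efficiency in Nonparametric Regression from Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $M$ independent sources reports one estimate of a common regression function at an interior point, and the reports are combined linearly with nonrandom weights. We ask how efficient the combination can be if every report must keep efficiency $e<1$ for its own sample. Efficiency is an asymptotic fraction of sample size, based on maximum squared bias plus maximum variance, with known error variances and a known curvature bound. For equally precise sources and linear reports we give a closed-form bound for every $M$, attained to within $O(M^{-1/2})$ for fixed $e$. The best efficiency is of order $1/M$ with nonnegative weights, but it tends to $1-e$ when negative weights are allowed. Under normal errors, nonlinear reports improve neither this limit nor the next term. The law extends to linear reports from unequal sources when each holds a small share of the total precision.

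**Key Words:** divide and conquer, local linear, minimax, negative weights, undersmoothing

## 1. Introduction

Consider $M$ laboratories that observe the same smooth curve, each with its own design and measurement error,

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,M,\quad j=1,\ldots,n_i. \tag{1.1}$$

Gerard and Schucany (1996; TR-275) compare ways of combining two local linear fits of $m(t)$. In their estimator $\hat m_O$, each source keeps the bandwidth that is best for its own data. In $\hat m_E$, both use a smaller common bandwidth chosen for the sake of the combination. They recommend $\hat m_E$ unless the precisions are very different, in which case their formula for $\hat m_O$ gives the weaker source a negative weight. They close by suggesting an extension to several groups.

With many sources the two estimators serve opposed interests. Under $\hat m_O$ every laboratory has an efficient estimate, but the combination retains the bias of a single fit. Under $\hat m_E$ the combination is efficient, but every laboratory has a badly undersmoothed estimate. This suggests a question. *If each source must publish an estimate that is good in its own right, how good can a linear combination of the published estimates be?*

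Work on divide-and-conquer estimation describes the two extremes. Zhang, Duchi and Wainwright (2015) obtain the pooled rate by averaging undersmoothed fits. Szabó and van Zanten (2019) and Banerjee, Durot and Sen (2019) show that averaging individually tuned fits loses that rate. Nor can a source have both small variance and negligible worst-case bias (Low, 1995; Derumigny and Schmidt-Hieber, 2023). These results suggest that one of the two interests must be given up. We have found no earlier study of the two risks jointly under general weights.

We show that both optimal rates can be kept, and we find the price in the constants. The setting is large-sample estimation at an interior point, with known variances and a known curvature bound. Suppose that equally precise sources each report a linear estimate with efficiency $e$. As $M$ grows, the best efficiency of the combination tends to $1-e$. It is as though each source had split its sample between the two purposes, although it reports only one number. Negative weights are indispensable, even for identical sources: without them the efficiency is of order $1/M$.

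The construction uses some familiar ideas. Mixing two bandwidths is the generalized jackknife of Schucany and Sommers (1977). Belkin, Rakhlin and Tsybakov (2019) show that a spike in the kernel need not spoil the rate. Lin and Li (2019) correct bias by regression across batches, which they deliberately make different when necessary. Our bounds use the least favorable segments of Donoho (1994) and the integrated information inequality of Low (1995). The angle argument for unequal sources is in the spirit of Landau and Pollak (1961).

Section 2 defines efficiency, Section 3 states the results, and Section 4 gives numerical values. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Background

In (1.1), let $M\ge2$ and let the errors be independent with mean zero and known variances $\sigma_i^2>0$. The design points are $x_{ij}=F_i^{-1}(j/(n_i+1))$, where $F_i$ has a continuous positive density $f_i$ on $[0,1]$. Fix $t\in(0,1)$. The *precision* of source $i$ is $I_i=n_if_i(t)/\sigma_i^2$, and $I_0=\sum_{i=1}^M I_i$.

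The sample sizes tend to infinity with $M$ fixed and $I_i/I_0\to p_i>0$. Statements about large $M$ concern the resulting limits. The sources are *equally precise* if all $p_i=1/M$; their designs and variances may still differ.

For a known $L>0$, let $\mathcal F$ consist of the functions $m(x)=\alpha_0+\alpha_1(x-t)+q(x)$ on $[0,1]$ with

$$|q(x)|\le \tfrac12L(x-t)^2,\qquad |q(x)-q(x')|\le L|x-x'|.$$

It contains every $m$ with $|m''|\le L$. The second condition serves only to exclude oscillation between interleaved design points. An estimator $T$ of $m(t)$ is judged by

$$\mathcal R(T)=\sup_{m\in\mathcal F}\mathrm{Bias}_m^2(T)+\sup_{m\in\mathcal F}\mathrm{Var}_m(T). \tag{2.1}$$

For a linear estimator this is the maximum mean squared error. For any estimator it lies between that maximum and twice that maximum.

All local linear fits below use the Epanechnikov kernel. At precision $I$ and bandwidth $h$, (2.1) is asymptotically the usual expression $(Lh^2/10)^2+3/(5Ih)$. Its minimizer and minimum are

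$$h_{opt}(I)=\left(\frac{15}{L^2I}\right)^{1/5},\qquad \rho(I)=\frac{L^2h_{opt}(I)^4}{20}.$$

Asymptotically no linear estimator does better, and under normal errors no estimator does; compare Sacks and Ylvisaker (1978), Fan (1993) and Low (1995). Lemmas 2 and 3 confirm this for $\mathcal F$.

### 2.2 Reports and Their Combination

The *report* $T_i$ is an estimator of $m(t)$ computed from the data of source $i$. It is *linear* if it is a linear function of those responses. The *combination* is

$$T_0=\sum_{i=1}^M c_iT_i,\qquad \sum_{i=1}^M c_i=1,$$

with nonrandom real weights that may depend on the sample sizes. Some restriction of this kind is needed, since otherwise a source could hide a second estimate in the remote decimals of its report.

For $i=0,\ldots,M$ and $0<e_i\le1$, we say that $T_i$ *attains efficiency* $e_i$ if

$$\limsup\ \mathcal R(T_i)/\rho(e_iI_i)\le1 .$$

That is, it does as well as the optimal fit to a fraction $e_i$ of the data available to it.

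For equally precise sources, write $\hat m_i[h]$ for the local linear fit from source $i$ with bandwidth $h\cdot h_{opt}(I_1)$. The reports that we shall need have the form

$$T_i=(1-\xi_i)\,\hat m_i[h]+\xi_i\,\hat m_i[a],\qquad a<h. \tag{2.2}$$

A small $\xi_i$ of either sign costs the source little. If $\sum c_i\xi_i=1$, the wide kernel cancels entirely from the leading bias of the combination, which is then the bias of the narrow fit. When all $\xi_i<1$ this requires negative weights.

## 3. Efficiency Bounds

### 3.1 Equally Precise Sources

One family of inequalities covers both kinds of weights. Only the range of its parameter changes.

**Theorem 1**

*Let the sources be equally precise. Suppose that every report attains efficiency $e\in(0,1)$ and that the combination attains $e_0$. Then*

$$\theta e^{-4/5}+(1-\theta)M^{1/5}e_0^{-4/5}\ \ge\ \{\theta+(1-\theta)M\}^{1/5} \tag{3.1}$$

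*i) for $0\le\theta\le e$, if the reports are linear;*

*ii) for $0\le\theta\le1$, if the weights are nonnegative and either the reports are linear or the errors are normal.*

Taking $\theta=e$ shows that linear reports satisfy

$$e_0\le E_M(e)=\left[\frac{(1-e)M^{1/5}}{\{e+(1-e)M\}^{1/5}-e^{1/5}}\right]^{5/4}. \tag{3.2}$$

To describe the matching procedures, let $\lambda$ be the root in $(0,1)$ of $\lambda^4+4/\lambda=5e^{-4/5}$, and put

$$h=e^{-1/5},\qquad a=\{e+(1-e)M\}^{-1/5},\qquad r=a/h.$$

The scaled bias coefficient and variance of (2.2) are

$$b(\xi)=(1-\xi)h^2+\xi a^2,\qquad s^2(\xi)=\frac{4(1-\xi)^2+2\xi(1-\xi)(5-r^2)+4\xi^2/r}{h}.$$

**Theorem 2**

*Let the sources be equally precise and let $0<e<1$.*

*i) The reports $\hat m_i[\max(\lambda,M^{-1/5})]$ attain $e$, and their simple average attains the largest efficiency allowed by Theorem 1 ii). If $\lambda\le a$, it attains the largest allowed by Theorem 1 i). When $M\le22$, we have $\lambda\le a$ for every $e$.*

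*ii) Suppose that $\lambda>a$. Then $b(\xi)^2+s^2(\xi)=5h^4$ has roots $\xi_-<0<\xi_+<1$. Put*

$$C=\frac{1-\xi_-}{\xi_+-\xi_-}>1,\qquad \pi=C\xi_+ .$$

*Let $\lceil(M-1)\pi\rceil$ sources report (2.2) with $\xi_+$ and the others with $\xi_-$. Combine the two group means as*

$$T_0=C\,\bar T_+-(C-1)\,\bar T_- .$$

*Then $T_0$ attains $(1-1/M)^{5/4}E_M(e)$, and attains $E_M(e)$ itself if $M\pi$ is an integer. Every report attains $e(1+3M^{-1/2})^{-5/2}$, and attains $e$ itself if*

$$(1+r+r^2)^2+2e(2+r)\ge5. \tag{3.3}$$

Thus for up to 22 equally precise sources, equal bandwidths and equal weights are optimal among all linear reports and all real weights. For fixed $e$ and large $M$, part ii) applies instead.

### 3.2 Many Sources and Nonlinear Reports

A source might hope to gain from a data-based bandwidth or another nonlinear rule. Under normal errors this changes neither of the first two terms of the answer.

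**Theorem 3**

*Let the sources be equally precise and the errors normal, and fix $e\in(0,1)$. Let $e_0^*$ be the supremum of the efficiencies attained by combinations of arbitrary reports that each attain $e$. As $M\to\infty$,*

$$e_0^*=1-e+\tfrac54\,e^{1/5}(1-e)^{4/5}M^{-1/5}+O(M^{-2/5}). \tag{3.4}$$

*If the reports must be linear, the supremum is $E_M(e)+O(M^{-1/2})$, which has the same expansion, and normality is not needed. If instead the weights must be nonnegative, the supremum is asymptotic to $5^{5/4}\lambda^{-5}/M$.*

### 3.3 Sources of Unequal Precision

Now allow each source its own share $p_i$ and its own requirement $e_i$. Let $\bar p=\max_i p_i$. Sums run over $i=1,\ldots,M$.

**Theorem 4**

*Let $e_0,e_1,\ldots,e_M\in(0,1]$.*

*i) If linear reports attain $e_1,\ldots,e_M$ and their combination attains $e_0$, then*

$$e_0+\sum p_ie_i\le1+\tfrac52\,\bar p^{\,1/10}.$$

*ii) For every $\eta>0$ there is a $p^*>0$, depending only on $\eta$, with the following property. If $\bar p\le p^*$ and $e_0+\sum p_ie_i\le1-\eta$, then these efficiencies are attained simultaneously by linear reports, each mixing at most two local linear fits, and a combination of them.*

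*iii) Suppose that the reports are linear or the errors are normal. If every report attains $e$ and the combination attains $e_0$, then*

$$\sum|c_i|\ge2\cdot5^{-5/8}\,(e_0e^4/\bar p)^{1/10}.$$

As $\bar p\to0$, the boundary of the attainable region for linear reports is therefore

$$e_0+\sum p_ie_i=1 .$$

Part iii) shows that the negative weights must grow in total if $e$ and $e_0$ are to stay away from zero. Its order is sharp, because for fixed $e$ the weights of Theorem 2 ii) have $\sum|c_i|=O(M^{1/10})$.

## 4. Numerical Results

Table 1 evaluates the formulas of Section 3.1. In all six cases $\lambda>a$ and (3.3) holds. Hence the last column is attained to within the factor $(1-1/M)^{5/4}$ by reports that attain $e$ itself.

**Table 1. Efficiency of the Combination for Equally Precise Sources**

| $e$ | $M$ | Optimum, nonnegative weights | Bound $E_M(e)$, real weights |
|---|---|---|---|
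| .8 | 100 | .347 | .497 |
| .8 | 1,000 | .044 | .330 |
| .8 | 10,000 | .0045 | .268 |
| .9 | 100 | .205 | .315 |
| .9 | 1,000 | .023 | .185 |
| .9 | 10,000 | .0024 | .142 |

For example, $e=.8$ and $M=1000$ give $h=1.046$ and $a=.346$. Then 725 sources use $\xi_+=.402$, the other 275 use $\xi_-=-.341$, and $T_0=1.804\,\bar T_+-.804\,\bar T_-$. Its asymptotic maximum mean squared error is about one fifth of the smallest available with nonnegative weights.

## 5. Conclusions

Sources need not give up their own rate of convergence for a linear combination to have the pooled rate. For linear reports from many small sources, individual and combined efficiency trade one for one. For equally precise sources, two types of report and one extrapolation are essentially optimal.

The procedures use $L$ and the precisions, and the sources must agree beforehand on their roles. We have not studied estimated tuning constants or boundary points. The bounds for nonlinear reports refer to criterion (2.1), and we do not know whether Theorem 4 i) extends to such reports.

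## 6. Appendix

Choose a reference precision $I_*$, equal to $I_1$ for Theorems 1–3 and to $I_0$ for Theorem 4. Put

$$w_i=\lim I_i/I_*,\qquad \delta=h_{opt}(I_*),\qquad \beta=L\delta^2/10,\qquad u_{ij}=(x_{ij}-t)/\delta .$$

Let $\hat m_i[h]$ have bandwidth $h\delta$. Then $I_*\delta\beta^2=3/20$, and $T_i$ attains $e_i$ exactly when its *scaled risk*, $\limsup\mathcal R(T_i)/\beta^2$, is at most $5(e_iw_i)^{-4/5}$.

Use the inner product $\langle\phi,g\rangle=\frac3{20}\int\phi g$ and its norm. Define

$$g_h(u)=5(h^2-u^2)_+,\qquad \kappa_h=g_h/h^3,$$

$$b_g(\phi)=g(0)-\langle\phi,g\rangle,\qquad B(\phi)=\tfrac34\int|\phi(u)|u^2du .$$

The Epanechnikov kernel of width $h$ is $\frac3{20}\kappa_h$. Integration gives, for $a\le h$,

$$\langle g_a,g_h\rangle=a^3(5h^2-a^2),\quad \|g_h\|^2=4h^5,\quad \|\kappa_h\|^2=4/h,\quad B(\kappa_a)=b_{g_h}(\kappa_a)=a^2. \tag{6.1}$$

Call a linear combination $g$ of the $g_h$ *admissible* if $|g(u)-g(0)|\le5u^2$ for all $u$. In that case $m_g(x)=\beta g((x-t)/\delta)$ belongs to $\mathcal F$ for large samples, because its Lipschitz constant is $O(\delta)$.

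Sums are replaced by integrals using Koksma's inequality. For our designs it says that $|\sum_j\psi(x_{ij})-n_i\int\psi f_i|$ is at most the total variation of $\psi$.

**Lemma 1**

*Let $T=\sum_{i,l}\alpha_{il}\hat m_i[h_l]$, with finitely many fixed bandwidths $h_l$ and fixed coefficients summing to one. Put $\psi_i=\sum_l\alpha_{il}\kappa_{h_l}$. The scaled risk of $T$ is at most $B(\sum_i\psi_i)^2+\sum_i\|\psi_i\|^2/w_i$.*

*Proof.* Replacing the kernel moment sums by integrals shows that the weight of $y_{ij}$ in $\hat m_i[h]$ is

$$\{1+o(1)\}\,\tfrac3{20}\kappa_h(u_{ij})/\{n_if_i(t)\delta\},$$

uniformly in $j$. This gives the variance term.

The fit reproduces straight lines, so only $q$ contributes to its bias. On the window $q=O(\beta)$, and $\kappa_h((x-t)/\delta)q(x)$ has total variation $O(\delta)$. Hence, uniformly over $\mathcal F$, the bias of $\hat m_i[h]$ is

$$\tfrac3{20}\int\kappa_h(u)q(t+\delta u)\,du+o(\beta)+O(1/n_i).$$

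Here $1/n_i=o(\beta)$. Sum with the coefficients $\alpha_{il}$ and use $|q(t+\delta u)|\le5\beta u^2$. ||

**Lemma 2**

*Let $g^1,\ldots,g^d$ be admissible, with span $H$. Assume either that the reports are linear, or that the errors are normal, the $g^l$ are linearly independent, and $\sum s_lg^l$ is admissible for all $s\in[-1,1]^d$. Let $R_i$ exceed the scaled risk of $T_i$ for $i=0,\ldots,M$.*

*Then there are $\phi_1,\ldots,\phi_M\in H$, numbers $B_0,\ldots,B_M$, and weights $c_i$ (those in use at some large sample size) such that, with*

$$\phi_0=\sum c_i\phi_i,\qquad V_i=\|\phi_i\|^2/w_i\ \ (i\ge1),\qquad V_0=\sum c_i^2V_i,$$

*we have*

$$|b_{g^l}(\phi_i)|\le B_i,\qquad B_i^2+V_i\le R_i\qquad(0\le i\le M,\ 1\le l\le d).$$

*Proof.* Let $\beta B_i$ be the maximum absolute bias of $T_i$. Since $H$ is finite dimensional, uniformly over $g\in H$,

$$\sum_j m_g(x_{ij})^2/\sigma_i^2=\{1+o(1)\}\,w_i\|g\|^2. \tag{6.2}$$

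For linear reports, define $\phi_i\in H$ by $\langle\phi_i,g\rangle=E_{m_g}T_i/\beta$ for $g\in H$. The bias inequalities are immediate, including those for $i=0$. Cauchy–Schwarz and (6.2) give $V_i\le\{1+o(1)\}\mathrm{Var}(T_i)/\beta^2$ for $i\ge1$. Independence extends this to $i=0$.

In the normal case, let $\mu_i(s)=E_sT_i/\beta$ under the mean function $\sum s_lm_{g^l}$. This is smooth in $s$, since $T_i$ has finite variance. Define $\phi_i\in H$ by letting $\langle\phi_i,g^l\rangle$ be the average of $\partial\mu_i/\partial s_l$ over the cube. The same relation then holds for $i=0$.

On the cube, $|\mu_i(s)-\sum s_lg^l(0)|\le B_i$. Integrating the derivative in $s_l$ from $-1$ to $1$ gives $|b_{g^l}(\phi_i)|\le B_i$. For $g=\sum\alpha_lg^l$ and $i\ge1$, the Cramér–Rao inequality and (6.2) give

$$\{\alpha\cdot\nabla\mu_i(s)\}^2\le\{1+o(1)\}\,w_i\|g\|^2\,\mathrm{Var}_s(T_i)/\beta^2 .$$

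By Jensen's inequality, $V_i$ is at most $1+o(1)$ times the average of $\mathrm{Var}_s(T_i)/\beta^2$ over the cube. All sources use the same cube, so independence again extends this to $i=0$.

In both cases a large enough sample size completes the proof. ||

The inequalities derived from Lemma 2 are continuous in the efficiencies. We may therefore lower the efficiencies slightly, apply the lemma with $R_i=5(e_iw_i)^{-4/5}$, and pass to the limit. This is done without further comment. For equally precise sources we write $R=5e^{-4/5}$ for the common $R_i$, $i\ge1$, and $R_0=5(Me_0)^{-4/5}$.

**Lemma 3**

*For every $\phi$, $g$ and $\nu>0$,*

$$b_g(\phi)^2+\|\phi\|^2/\nu\ge g(0)^2/(1+\nu\|g\|^2).$$

*For $g=g_h$ with $h=\nu^{-1/5}$, the right side is $5\nu^{-4/5}$.*

*Proof.* Apply Cauchy–Schwarz to $|g(0)|\le|b_g(\phi)|+\|\phi\|\|g\|$. ||

The next lemma is the step that controls weights of both signs.

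**Lemma 4**

*In Lemma 2, let the sources be equally precise and let $g$ be one of the $g^l$. Let $0<\theta<1$ and $N=(1-\theta)M$. If $b_g(\phi)^2+\|\phi\|^2/\theta\ge R$ for all $\phi\in H$, then*

$$\theta R+NR_0\ge\theta\,b_g(\phi_0)^2+NB_0^2+\|\phi_0\|^2 .$$

*Proof.* The quadratic polynomial $Q(\phi)=\theta b_g(\phi)^2+\|\phi\|^2-\theta R$ is nonnegative on $H$. It is therefore a sum of squares of affine functions $A$. Since $\sum c_i=1$, each of these satisfies

$$A(\phi_0)^2=\Big\{\sum c_iA(\phi_i)\Big\}^2\le M\sum c_i^2A(\phi_i)^2 .$$

The constraint $b_g(\phi_i)^2+\|\phi_i\|^2\le R$ gives $Q(\phi_i)\le(1-\theta)\|\phi_i\|^2$. Hence $Q(\phi_0)\le NV_0\le N(R_0-B_0^2)$. ||

### Proof of Theorem 1

By continuity we may take $0<\theta<1$. In this proof let $N=(1-\theta)M$, $h=\theta^{-1/5}$ and $a=(\theta+N)^{-1/5}$. Inequality (3.1) reads

$$\theta R+NR_0\ge5(\theta+N)^{1/5}=5/a. \tag{6.3}$$

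By Lemma 3 with $\nu=\theta+N$, it suffices to prove

$$\theta R+NR_0\ge(\theta+N)\,b_{g_a}(\phi_0)^2+\|\phi_0\|^2. \tag{6.4}$$

i) Put $g^*=\{(\theta+N)g_a-\theta g_h\}/N$. Then

$$\{g^*(0)-g^*(u)\}/5=\{(\theta+N)\min(u^2,a^2)-\theta\min(u^2,h^2)\}/N .$$

This equals $u^2$ for $|u|\le a$. Beyond $a$ it decreases to $\{(\theta+N)^{3/5}-\theta^{3/5}\}/N>0$. Thus $g^*$ is admissible.

Apply Lemma 2 to $g_h$ and $g^*$. Since $\theta\le e$, Lemma 3 verifies the hypothesis of Lemma 4 for $g=g_h$. Therefore

$$\theta R+NR_0\ge\theta\,b_{g_h}(\phi_0)^2+N\,b_{g^*}(\phi_0)^2+\|\phi_0\|^2 .$$

Because $\theta b_{g_h}+Nb_{g^*}=(\theta+N)b_{g_a}$, convexity of the square gives (6.4).

ii) Apply Lemma 2 to $g_a$ alone. With nonnegative weights, convexity gives $b_{g_a}(\phi_0)^2+\|\phi_0\|^2\le R$. Also $\|\phi_0\|^2\le MV_0$, so $b_{g_a}(\phi_0)^2+\|\phi_0\|^2/M\le R_0$. Multiply these by $\theta$ and $N$ and add to obtain (6.4). ||

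### Proof of Theorem 2

i) Let $\ell=\max(\lambda,M^{-1/5})$. The function $x^4+4/x$ decreases on $(0,1)$. By Lemma 1 each report has scaled risk at most $\ell^4+4/\ell\le R$, and the average has scaled risk at most $R_0=\ell^4+4/(M\ell)$.

Define $\theta\in[0,1)$ by $\theta+(1-\theta)M=\ell^{-5}$. Either $\theta=0$ or $\ell=\lambda$. In both cases $\theta R+(1-\theta)MR_0=5/\ell$, which is equality in (6.3). If $\lambda\le a$, then $\ell\le a$ and so $\theta\le e$.

The condition $\lambda\le a$ is equivalent to $a^4+4/a\le5h^4$, that is, to $r^4+4e/r\le5$. Substituting $e=Mr^5/\{1+(M-1)r^5\}$ turns it into

$$(5-r^4)(1-r^5)-Mr^4(4-5r+r^5)\ge0 .$$

For $0<r<1$ the left side decreases in $M$. At $M=22$ it equals $(1-r)r^4\{G(r)-84\}$, where

$$G(r)=\sum_{l=1}^4(5r^{-l}+21r^l).$$

This function is convex, with $G'(.78)<0<G'(.8)<13$ and $G(.8)>85.6$. Its minimum therefore exceeds $85.6-13(.02)>84$.

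ii) Let $\phi_\xi=(1-\xi)\kappa_h+\xi\kappa_a$. By (6.1), $b(\xi)=b_{g_h}(\phi_\xi)$ and $s^2(\xi)=\|\phi_\xi\|^2$. The convex quadratic $b^2+s^2$ equals $(1+4e)h^4<R$ at $0$ and $a^4+4/a>R$ at $1$. This locates the roots.

By Lemma 3, the quadratic $eb^2+s^2-eR$ is nonnegative. It vanishes at $0$, so it equals $D\xi^2$, where

$$D=ea^4+4/a-eR=(4-5r+r^5)/a .$$

At the two roots this gives

$$(1-e)\,s^2(\xi_\pm)=D\xi_\pm^2. \tag{6.5}$$

*The combination.* We have $C\xi_++(1-C)\xi_-=1$. Hence $1-\pi=(1-C)\xi_->0$, and the overall kernel of $T_0$ is $\kappa_a$. The group sizes satisfy $M_+\ge(M-1)\pi$ and $M_-\ge(M-1)(1-\pi)$. By Lemma 1 and (6.5), the scaled risk of $T_0$ is at most

$$a^4+\frac D{1-e}\left\{\frac{\pi^2}{M_+}+\frac{(1-\pi)^2}{M_-}\right\}.$$

The term in braces is at most $1/(M-1)$, and equals $1/M$ if $M\pi$ is an integer. The value $R_0=a^4+D/\{(1-e)M\}$ satisfies $eR+(1-e)MR_0=5/a$, so it corresponds to efficiency $E_M(e)$. Both claims about $T_0$ follow.

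*The reports.* If $\phi_\xi\ge0$, then $B(\phi_\xi)=b(\xi)$, and at either root the scaled risk is at most $R$. This covers $\xi_+$.

For $\xi<0$, the function $\phi_\xi$ is nonnegative for $|u|\ge a$ and linear in $u^2$ for $|u|\le a$. So it is nonnegative exactly when $\phi_\xi(0)\ge0$, that is, when $\xi\ge-r/(1-r)$. At $\xi=-r/(1-r)$,

$$b^2+s^2=h^4\{(1+r+r^2)^2+2e(2+r)\}.$$

Thus (3.3) implies $\phi_{\xi_-}\ge0$.

If (3.3) fails, then $r<3/4$ and so $aD>4/9$. Using (6.5), $s^2(\xi_-)\le R$ and $(1-e)a^5\le1/M$, we obtain $\xi_-^2a^4\le9R/(4M)$. Since $B(\phi_{\xi_-})\le b(\xi_-)+2|\xi_-|a^2$, the square root of the scaled risk is at most $\sqrt R\,(1+3M^{-1/2})$. ||

The size of the weights quoted after Theorem 4 also follows. The bound $b(\xi_\pm)\le\sqrt5\,h^2$ gives $\langle\phi_{\xi_\pm},g_h\rangle\ge(5-\sqrt5)h^2$, so $s(\xi_\pm)$ stays away from zero for fixed $e$. By (6.5), $1/|\xi_\pm|=O(a^{-1/2})$. Hence $\sum|c_i|=\pi/\xi_++(1-\pi)/|\xi_-|=O(M^{1/10})$.

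### Proof of Theorem 3

For large $M$, apply Theorem 2 ii) with $e(1+3M^{-1/2})^{5/2}$ in place of $e$. The derivative of $E_M$ is bounded near $e$, uniformly for large $M$. The reports therefore attain $e$ and the combination attains $E_M(e)-O(M^{-1/2})$. With (3.2), this proves the statement about linear reports. Expanding (3.2) gives the right side of (3.4).

For nonnegative weights and large $M$, Theorems 1 ii) and 2 i) give the exact optimum

$$M^{-1}\big[5/\{\lambda^4+4/(M\lambda)\}\big]^{5/4}.$$

It remains to bound $e_0^*$ from above. Now take $h=e^{-1/5}$, $a=\{(1-e)M\}^{-1/5}$ and $r=a/h$, so that $r\to0$. Let $g=g_h-g_a$. The quantities $g(0)-g(u)$ and $g_a(0)-g_a(u)$ are nonnegative, and their sum is at most $5u^2$. Hence $s_1g+s_2g_a$ is admissible on $[-1,1]^2$, and Lemma 2 applies.

We have $g(0)=5h^2(1-r^2)$ and $0\le g\le g_h$, so $\|g\|^2\le4/e$. By Lemma 3, the hypothesis of Lemma 4 holds with

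$$\theta=e\{5(1-r^2)^2-1\}/4=e+O(r^2).$$

Lemma 4, followed by Lemma 3 for $g_a$ with $\nu=N$, gives

$$R_0+\frac{\theta R}N\ge B_0^2+\frac{\|\phi_0\|^2}N\ge\frac{25a^4}{1+4Na^5}.$$

Here $Na^5=1+O(r^2)$ and $\theta R/N=5a^4r\{1+O(r^2)\}$. Therefore $R_0\ge5a^4\{1-r-O(r^2)\}$, which says that

$$e_0\le(1-e)\{1+\tfrac54r+O(r^2)\}.$$

Since $r=[e/\{(1-e)M\}]^{1/5}$, this proves (3.4). ||

### Proof of Theorem 4

Here $w_i=p_i$ and $w_0=1$.

i) For $0\le i\le M$, put $h_i=(e_iw_i)^{-1/5}$ and $z_i=g_{h_i}/\|g_{h_i}\|$. Apply Lemma 2 to the $g_{h_i}$ and write $x_i=\langle\phi_i,g_{h_i}\rangle$. Then

$$V_i\le5h_i^4-(5h_i^2-x_i)^2=\tfrac14x_i^2-\tfrac54(x_i-4h_i^2)^2\le\tfrac14x_i^2 .$$

By (6.1), $\langle\phi_i,z_i\rangle^2\ge e_iw_iV_i$. The first inequality also excludes $x_0=0$, so $V_0>0$.

For $i\ge1$ it follows that the part of $\phi_i$ orthogonal to $z_i$ has norm at most $\sqrt{1-e_i}\,\|\phi_i\|$. Also

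$$0\le\langle z_i,z_0\rangle\le\tfrac54(h_0/h_i)^{1/2}\le\zeta,\qquad \zeta=\tfrac54(\bar p/e_0)^{1/10},$$

by (6.1) if $h_0\le h_i$ and trivially otherwise. With $W=1-\sum p_ie_i$, the Cauchy–Schwarz and Minkowski inequalities give

$$\sqrt{e_0V_0}\le|\langle\phi_0,z_0\rangle|\le\sum|c_i|\,\|\phi_i\|\,(\zeta+\sqrt{1-e_i})\le\sqrt{V_0}\,(\zeta+\sqrt W).$$

If $e_0>W$, then $e_0-W\le2\sqrt{e_0}\,\zeta\le\frac52\bar p^{\,1/10}$. Otherwise there is nothing to prove.

ii) We may assume $\eta<1$. Let $\gamma=\eta/5$, and raise $e_0$ to $1-\sum p_ie_i-4\gamma$, which exceeds $\gamma$. Choose $\bar e_i\in[e_i+\gamma,(1+\gamma)(e_i+\gamma))$ so that $\bar e_ip_i$ is an integer power of $1+\gamma$. Then

$$(1+\gamma)e_i\le\bar e_i\le e_i+3\gamma .$$

A source with $\bar e_i\ge1$ reports its own optimal fit and receives weight zero. The sums below run over the remaining sources, for which $\sum p_i(1-\bar e_i)\ge e_0+\gamma$. Put

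$$a=e_0^{-1/5},\qquad h_i=(\bar e_ip_i)^{-1/5},\qquad r_i=a/h_i,\qquad \tau_i^2=r_i(1-\bar e_i)/\bar e_i .$$

Call the sources with a common $h_i$ a block. Within each block, give each $\tau_i$ in turn the sign opposite to the current partial sum. Then $|\sum\tau_i|\le\max|\tau_i|$ within the block. The reports are

$$T_i=U_i/(1+\tau_i),\qquad U_i=\hat m_i[h_i]+\tau_i\hat m_i[a].$$

In the rest of this part, $o(1)$ refers to $p^*\to0$ with $\gamma$ fixed, and is uniform in all other quantities. Both $r_i$ and $\tau_i$ are $o(1)$. The scaled variance of $U_i$ is

$$\frac{4+2\tau_i(5-r_i^2)+4\tau_i^2/r_i}{p_ih_i}=\{1+o(1)\}\,4h_i^4 .$$

The scaled bias of $T_i$ is at most $(h_i^2+|\tau_i|a^2)/(1+\tau_i)=\{1+o(1)\}h_i^2$. Its scaled risk is thus at most $\{1+o(1)\}5(\bar e_ip_i)^{-4/5}$, so it attains $e_i$ when $p^*$ is small.

Let $\bar\tau_i$ be the mean of the $\tau$'s in the block of source $i$, and put

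$$S=\sum(\tau_i-\bar\tau_i)^2/(4h_i^4).$$

We have $\tau_i^2/(4h_i^4)=ap_i(1-\bar e_i)/4$. By the choice of signs, centering reduces the contribution of a block by at most $a/4$ times its largest $p_i$. Now $p_i\le\bar e_ip_i/\gamma$, and the block values $\bar e_ip_i$ are distinct powers of $1+\gamma$ below $p^*$. These largest shares therefore sum to at most $2p^*/\gamma^2$, and

$$S\ge\tfrac a4\,(e_0+\gamma-2p^*/\gamma^2).$$

Take

$$d_i=\frac{\tau_i-\bar\tau_i}{4h_i^4S},\qquad c_i=(1+\tau_i)d_i .$$

The $d_i$ sum to zero in each block and $\sum d_i\tau_i=1$. Thus $\sum c_i=1$, and $T_0=\sum d_iU_i$ has overall kernel $\kappa_a$. By Lemma 1 its scaled risk is at most $a^4+\{1+o(1)\}/S$. For small $p^*$ this is at most $a^4+4/(ae_0)=5e_0^{-4/5}$.

iii) Apply Lemma 2 to $g_h$ alone, with $h^4=R_0=5e_0^{-4/5}$. Then $B_0\le h^2$ and $\|\phi_i\|^2\le5\bar p^{\,1/5}e^{-4/5}$. Hence

$$4h^2\le\langle\phi_0,g_h\rangle\le2h^{5/2}\sqrt5\,\bar p^{\,1/10}e^{-2/5}\sum|c_i| .$$

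Substituting $h^{-1/2}=5^{-1/8}e_0^{1/10}$ gives the result. ||

## References

Banerjee, M., Durot, C., and Sen, B. (2019), Divide and Conquer in Nonstandard Problems and the Super-efficiency Phenomenon, *The Annals of Statistics 47*, 720-757.

Belkin, M., Rakhlin, A., and Tsybakov, A.B. (2019), Does Data Interpolation Contradict Statistical Optimality?, *Proceedings of AISTATS*; arXiv:1806.09471.

Derumigny, A. and Schmidt-Hieber, J. (2023), On Lower Bounds for the Bias-Variance Trade-off, *The Annals of Statistics 51*, 1510-1533.

Donoho, D.L. (1994), Statistical Estimation and Optimal Recovery, *The Annals of Statistics 22*, 238-270.

Fan, J. (1993), Local Linear Regression Smoothers and Their Minimax Efficiencies, *The Annals of Statistics 21*, 196-216.

Gerard, P.D. and Schucany, W.R. (1996), On Combining Nonparametric Regression Estimators, *Statistics and Probability Letters 26*.

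Gerard, P.D. and Schucany, W.R. (TR-275), *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Southern Methodist University.

Landau, H.J. and Pollak, H.O. (1961), Prolate Spheroidal Wave Functions, Fourier Analysis and Uncertainty II, *Bell System Technical Journal 40*, 65-84.

Lin, L. and Li, F. (2019), A Global Bias-Correction DC Method for Biased Estimation under Memory Constraint, arXiv:1904.07477.

Low, M.G. (1995), Bias-Variance Tradeoffs in Functional Estimation Problems, *The Annals of Statistics 23*, 824-835.

Sacks, J. and Ylvisaker, D. (1978), Linear Estimation for Approximately Linear Models, *The Annals of Statistics 6*, 1122-1137.

Schucany, W.R. and Sommers, J.P. (1977), Improvement of Kernel Type Density Estimators, *Journal of the American Statistical Association 72*, 420-423.

Szabó, B. and van Zanten, H. (2019), An Asymptotic Analysis of Distributed Nonparametric Methods, *Journal of Machine Learning Research 20*; arXiv:1711.03149.

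Zhang, Y., Duchi, J., and Wainwright, M. (2015), Divide and Conquer Kernel Ridge Regression: A Distributed Algorithm with Minimax Optimal Rates, *Journal of Machine Learning Research 16*, 3299-3340.
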